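\documentclass[12pt,reqno]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{fullpage}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\qbin}[2]{\genfrac{[}{]}{0pt}{}{#1}{#2}}
\DeclareMathOperator{\Li}{Li}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{definition}
\newtheorem{question}[theorem]{Question}

\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{The Position and Size of the Largest Entry in the\\ Inverse of a Geometric Vandermonde Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
For real $b>1$, let $M_b(n)$ be the largest absolute value of an entry in the inverse of $[b^{ij}]_{0\le i,j<n}$.
Sanna, Shallit, and Zhang showed that $M_b(n)$ converges as $n\to\infty$, evaluated the limit when $b$ is at least the golden ratio, and conjectured that the maximum lies on the diagonal for large $n$.
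We determine the position and the value of the maximum for all $b>1$ and all $n$.
It is always on the diagonal, its index is the floor or the ceiling of $\log_b(2/(1+b^{-n}))$, and an explicit decreasing sequence of algebraic numbers tells which.
We also obtain an asymptotic formula for $M_b(n)$ that is valid whenever $b\to1^+$ and $n\to\infty$, at any relative speed.
\end{abstract}

\section{Introduction}

The \emph{Vandermonde matrix} with nodes $a_0,\ldots,a_{n-1}$ is $[a_i^j]_{0\le i,j<n}$.
This paper concerns the nodes $1,b,\ldots,b^{n-1}$, where $b>1$ is real. They give the invertible symmetric matrix
\[
V:=\left[\begin{array}{ccccc}
1&1&1&\cdots&1\\
1&b&b^2&\cdots&b^{n-1}\\
\vdots&\vdots&\vdots&\ddots&\vdots\\
1&b^{n-1}&b^{2(n-1)}&\cdots&b^{(n-1)^2}
\end{array}\right].
\]
Write $V^{-1}=[c_{i,j,n}]_{0\le i,j<n}$ and $M_b(n)=\max_{i,j}|c_{i,j,n}|$.

Estimates for inverse Vandermonde matrices go back at least to Gautschi~\cite{Gautschi}.
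Kane, Sanna, and Shallit~\cite{KSS} proved $M_2(n)\le34$ in their work on Waring's theorem for binary powers.
Sanna, Shallit, and Zhang~\cite{SSZ} then showed that the maximum is attained somewhere in the square $0\le i,j\le n_0$, where $n_0=\lceil\log_b(1+1/b)\rceil$, and deduced that $\lim_{n\to\infty}M_b(n)$ exists.
This square grows without bound as $b\to1^+$.
For $b\ge(1+\sqrt5)/2$ they reduced the search to two entries and evaluated the limit.
For general $b>1$ they conjectured that, once $n$ is large, the maximum is attained at a diagonal entry of the square.
We know of no later work on these questions.

Explicit factorizations of $V$ are known; see Oru\c{c} and Phillips~\cite{OP} and Kuznetsov~\cite{Kuznetsov}.
After rescaling its rows and columns, $V$ becomes the Gaussian Toeplitz matrix, inverted by Pasupathy and Damodar~\cite{PD}, or the Stieltjes--Wigert moment matrix, whose inverse was studied by Berg and Szwarc~\cite{BS}.
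We use ideas from both settings, although rescaling changes which entry is largest.

Throughout, we put
\[
q=\frac1b,\qquad t=\log b,\qquad y=q^n,\qquad \xi=\log_b\frac{2}{1+y}.
\]
Since $\sqrt y<(1+y)/2<1$, we have $0<\xi<n/2$. We also write
\[
(q)_m=\prod_{k=1}^m(1-q^k),\qquad
\qbin{m}{h}=\frac{(q)_m}{(q)_h(q)_{m-h}},\qquad
u_h=(q^h-q^{n-h})\qbin{n}{h}^2 .
\]
We allow $n=\infty$, with $c_{i,j,\infty}=\lim_n c_{i,j,n}$ and $M_b(\infty)=\lim_nM_b(n)=\max_{i,j}|c_{i,j,\infty}|$; this is justified in Section~\ref{sec:prelim}.
In that case $y=0$, $1/n=0$, and $u_h=q^h/(q)_h^2$.
An integer $0\le i<n$ is called a \emph{peak} if $c_{i,i,n}=M_b(n)$.

We prove four theorems. The first leaves at most two candidates for the largest entry, whatever the values of $b$ and $n$.

\begin{theorem}\label{thm:two}
Let $b>1$ and $1\le n\le\infty$.
\begin{enumerate}[(a)]
\item The diagonal entries $c_{i,i,n}$ are positive, and $|c_{i,j,n}|<M_b(n)$ for $i\ne j$.
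\item We have $c_{i,i,n}^2>b^2\,c_{i-1,i-1,n}\,c_{i+1,i+1,n}$ for $0<i<n-1$.
\item Every peak equals $\lfloor\xi\rfloor$ or $\lceil\xi\rceil$.
\end{enumerate}
Moreover, if $n$ is finite then every peak is at most $n_0$. Thus the conjecture of \cite{SSZ} holds, and for all $n\ge1$.
\end{theorem}

Part (a) needs only the positive definiteness of $V$; the work lies in finding the right diagonal entry.
The second theorem identifies it exactly.

\begin{theorem}\label{thm:exact}
Let $1\le n\le\infty$. For each integer $1\le j<n/2$, the equation
\begin{equation}\label{eq:threshold}
u_j=(b^{2j-1}-1)(u_0+\cdots+u_{j-1})
\end{equation}
has exactly one solution $b=\beta_{j,n}$ in $(1,\infty)$. These numbers are algebraic and strictly decreasing in $j$.
Put $\beta_{0,n}=\infty$, and $\beta_{j,n}=1$ for $j\ge n/2$.
Then, for $b>1$, an index $i$ is a peak if and only if $\beta_{i+1,n}\le b\le\beta_{i,n}$, and in that case
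\[
M_b(n)=\frac{q^{i^2}}{(q)_n}\sum_{h=0}^i(q^h-q^{n-h})\qbin{n}{h}^2 .
\]
\end{theorem}

When $b$ is close to $1$, the peak can usually be found without solving \eqref{eq:threshold}.

\begin{theorem}\label{thm:round}
There is an absolute constant $C$ such that, for all $b>1$ and $1\le n\le\infty$, every peak $i$ satisfies
\[
\eta-1-Ct\le i\le\eta+Ct,\qquad\text{where}\quad \eta=\xi+\frac{1-y}{2(3+y)}.
\]
Hence $\lfloor\eta\rfloor$ is the only peak, unless $\eta$ is within $Ct$ of an integer.
\end{theorem}

The last theorem gives the size of the maximum. As usual, $\Li_2(w)=\sum_{k\ge1}w^k/k^2$.

\begin{theorem}\label{thm:size}
Let $\Phi(y)=\pi^2/3-\Li_2(y)+2\Li_2(-y)$. For all $b>1$ and $1\le n\le\infty$, we have
\[
M_b(n)=\frac{4}{(3+y)\sqrt{1-y}}\left(\frac{t}{2\pi}\right)^{3/2}
\exp\left(\frac{\Phi(y)}{t}+O\Bigl(t+\frac1n\Bigr)\right),
\]
with an absolute implied constant. In particular,
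\[
\lim_{n\to\infty}M_b(n)\sim\frac43\left(\frac{\log b}{2\pi}\right)^{3/2}\exp\left(\frac{\pi^2}{3\log b}\right)
\qquad\text{as $b\to1^+$.}
\]
\end{theorem}

These results also explain the slow convergence for $b$ near $1$ that was observed in \cite{SSZ}; see Corollary~\ref{cor:rate}.

\section{Preliminaries}\label{sec:prelim}

We omit $n$ from the notation when it is clear, and write $d_i=c_{i,i}$.
Note that $c_{i,j}=c_{j,i}$.
Constants implied by $O$ and $\asymp$ are absolute.

For $0\le i,j<n$, let $\sigma_{i,j}>0$ be the $i$th elementary symmetric function of the numbers $q^h$ with $0\le h<n$ and $h\ne j$, and let
\[
p_j:=\frac{q^{j(j+1)/2}}{(q)_j(q)_{n-1-j}}.
\]
We start from the form of Lagrange's formula used in \cite[\S5]{SSZ}.

\begin{lemma}\label{lem:lagrange}
For $0\le i,j<n\le\infty$ we have $c_{i,j}=(-1)^{i+j}p_j\sigma_{i,j}$.
\end{lemma}

\begin{proof}
For finite $n$, Lagrange interpolation gives
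\[
\sum_{0\le i<n}c_{i,j}X^i=\prod_{\substack{0\le h<n\\h\ne j}}\frac{1-q^hX}{1-q^{h-j}},
\]
and the product of the denominators is $(-1)^j/p_j$.
Both $p_j$ and $\sigma_{i,j}$ converge as $n\to\infty$, so $c_{i,j,\infty}$ exists and obeys the same formula.
\end{proof}

Let $\gamma_{i,k}$ be the $i$th elementary symmetric function of the numbers $q^h$ with $0\le h<k$.
It vanishes for $i>k$, and the $q$-binomial theorem gives
\[
\gamma_{i,k}=q^{i(i-1)/2}\qbin{k}{i}\qquad(0\le i\le k).
\]
The next formula is the inverse of the known triangular factorization of $V$; compare \cite{Kuznetsov} and \cite[Theorem~1.1 and \S5]{BS}. We include the short proof.

\begin{lemma}\label{lem:gram}
For $0\le i,j<n\le\infty$ we have
\begin{equation}\label{eq:gram}
(-1)^{i+j}c_{i,j,n}=\sum_{0\le k<n}\frac{q^k}{(q)_k}\,\gamma_{i,k}\gamma_{j,k}.
\end{equation}
\end{lemma}

\begin{proof}
It suffices to treat finite $n$.
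Let $U=[(-1)^i\gamma_{i,k}]_{0\le i,k<n}$. This matrix is upper triangular and invertible, and its $k$th column lists the coefficients of $P_k(X)=\prod_{0\le h<k}(1-q^hX)$.
The $(m,k)$ entry of $VU$ is $P_k(b^m)$, which is zero for $m<k$.
So $D=U^TVU$ is lower triangular. Being symmetric, it is diagonal, and its $k$th diagonal entry is
$(-1)^kq^{k(k-1)/2}P_k(b^k)=q^{-k}(q)_k$.
Now \eqref{eq:gram} is the identity $V^{-1}=UD^{-1}U^T$.
\end{proof}

By \eqref{eq:gram}, each $|c_{i,j,n}|$ increases with $n$. Since $\qbin{k}{i}\le1/(q)_\infty$, we also get
\begin{equation}\label{eq:crude}
|c_{i,j,n}|\le\frac{q^{i(i-1)/2+j(j-1)/2}}{(1-q)(q)_\infty^3}.
\end{equation}
Therefore $\max_{i,j}|c_{i,j,\infty}|$ exists, and $M_b(n)$ increases to it.

On the diagonal there is a more useful formula. It comes from a first-order recurrence, which is Trench's recurrence for the inverse of a Toeplitz matrix~\cite{Trench} in the present normalization. We derive it directly.

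\begin{lemma}\label{lem:diag}
Let $S_i=u_0+\cdots+u_i$. For $0\le i<n\le\infty$ we have $d_i=q^{i^2}S_i/(q)_n$.
\end{lemma}

\begin{proof}
First, $d_0=p_0=1/(q)_{n-1}=u_0/(q)_n$. Now let $1\le j<n$.
Separating the terms of $\gamma_{j,n}$ that contain the variable $q^j$, or those that contain $q^{j-1}$, we find
\[
\gamma_{j,n}=\sigma_{j,j}+q^j\sigma_{j-1,j}=\sigma_{j,j-1}+q^{j-1}\sigma_{j-1,j-1}.
\]
By Lemma~\ref{lem:lagrange} and the symmetry of $V^{-1}$, this says that
\begin{equation}\label{eq:linear}
\gamma_{j,n}\,p_j=d_j+q^j|c_{j,j-1}|,\qquad
\gamma_{j,n}\,p_{j-1}=|c_{j,j-1}|+q^{j-1}d_{j-1}.
\end{equation}
Eliminating $|c_{j,j-1}|$ gives
\[
d_j-q^{2j-1}d_{j-1}=\gamma_{j,n}(p_j-q^jp_{j-1})
=\gamma_{j,n}\,\frac{q^{j(j+1)/2}(q^j-q^{n-j})}{(q)_j(q)_{n-j}}
=\frac{q^{j^2}u_j}{(q)_n},
\]
and the lemma follows by induction.
\end{proof}

We now compare adjacent columns. For real $0<s<n$ and $0\le\theta\le1$, define
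\[
R_s:=\frac{q^s-y}{1-q^s},\qquad \psi(\theta):=\log_b\frac{1+b^\theta}{1+yb^\theta}.
\]
The function $\psi$ is strictly increasing, $\psi(0)=\xi$, and $\psi(1)-\xi\le\log_b((1+b)/2)<1$. Thus
\begin{equation}\label{eq:psi}
\xi<\psi(\theta)<\xi+1\qquad(0<\theta\le1).
\end{equation}
The following lemma develops the method of \cite[\S\S2--3]{SSZ}, where a comparison of columns is combined with symmetry. The point here is to use bounds from both sides.

\begin{lemma}\label{lem:ratio}
Let $1\le j<n\le\infty$.
\begin{enumerate}[(a)]
\item For $0\le i<n$ we have $R_j\le|c_{i,j}|/|c_{i,j-1}|\le bR_j$.
\item Define $\theta_j$ by
\begin{equation}\label{eq:theta}
b^{2\theta_j}=\frac{\sigma_{j,j}}{\sigma_{j,j-1}}\cdot\frac{\sigma_{j-1,j}}{\sigma_{j-1,j-1}}.
\end{equation}
Then $0<\theta_j\le1$ and $d_j/d_{j-1}=(b^{\theta_j}R_j)^2$. Moreover, $d_j-d_{j-1}$ has the same sign as $\psi(\theta_j)-j$.
\end{enumerate}
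\end{lemma}

\begin{proof}
Let $E_m$ be the $m$th elementary symmetric function of the numbers $q^h$ with $0\le h<n$ and $h\notin\{j-1,j\}$, and let $E_{-1}=0$. Then
\begin{equation}\label{eq:E}
\sigma_{i,j}=E_i+q^{j-1}E_{i-1},\qquad\sigma_{i,j-1}=E_i+q^jE_{i-1}.
\end{equation}
Hence $1\le\sigma_{i,j}/\sigma_{i,j-1}\le b$. The first inequality is strict for $i=j$, because $E_{j-1}>0$.
This gives $0<\theta_j\le1$, and it also gives (a), since $p_j/p_{j-1}=R_j$.
By symmetry,
\[
\frac{d_j}{d_{j-1}}=\frac{|c_{j,j}|}{|c_{j,j-1}|}\cdot\frac{|c_{j-1,j}|}{|c_{j-1,j-1}|}=b^{2\theta_j}R_j^2.
\]
Finally, $b^\theta R_j-1$ has the sign of $q^j(1+b^\theta)-(1+yb^\theta)$, which is the sign of $\psi(\theta)-j$.
\end{proof}

As a consequence, every diagonal entry is within a factor $b$ of a product.

\begin{lemma}\label{lem:product}
For $0\le i<n\le\infty$ we have $A_i\le d_i\le bA_i$, where
\[
A_i:=\frac{q^{i^2}(q)_n}{(q)_i^2\,(q)_{n-i}^2}\cdot\frac{(1-q^{n-i})^2}{2-q^i-q^{n-i}}.
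\]
\end{lemma}

\begin{proof}
We have $A_0=d_0$. For $i\ge1$, put $\mu=q^i/R_i=(1-q^i)/(1-q^{n-i})$.
From the definitions, $\gamma_{i,n}p_i=A_i(1+\mu)$.
By \eqref{eq:linear} and Lemma~\ref{lem:ratio}~(a), the same number lies between $d_i(1+\mu/b)$ and $d_i(1+\mu)$.
\end{proof}

The remaining two lemmas are analytic. The first is a version of the $q$-Stirling formula (see Moak~\cite{Moak}), with the uniformity that we need. Put
\[
G(s):=\int_0^s\log(1-q^v)\,dv .
\]

\begin{lemma}\label{lem:stirling}
For $b>1$ and every positive integer $m$,
\[
\log(q)_m=G(m)+\frac12\log\frac{2\pi(1-q^m)}{t}+O\Bigl(t+\frac1m\Bigr).
\]
\end{lemma}

\begin{proof}
The function $\varphi(v)=\log((1-e^{-v})/v)$, with $\varphi(0)=0$, is smooth on $[0,\infty)$.
Its second derivative $v^{-2}-e^v(e^v-1)^{-2}$ is absolutely integrable there.
The trapezoidal rule gives
\[
\sum_{k=1}^m\varphi(kt)=\int_0^m\varphi(vt)\,dv+\frac12\varphi(mt)+O\left(\int_0^mt^2|\varphi''(vt)|\,dv\right),
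\]
and the error is $O(t)$. Add to this Stirling's formula, written as
\[
\sum_{k=1}^m\log(kt)=\int_0^m\log(vt)\,dv+\frac12\log(2\pi m)+O\Bigl(\frac1m\Bigr).\qedhere
\]
\end{proof}

Our errors will be measured by $\kappa:=t/(1-y)$. Since $1-y\le nt$ and $\kappa=t+t/(e^{nt}-1)$, we have
\begin{equation}\label{eq:kappa}
\max(t,1/n)\le\kappa\le t+1/n.
\end{equation}

\begin{lemma}\label{lem:local}
If $\kappa$ is less than a sufficiently small absolute constant and $s$ is a real number with $|s-\xi|\le3$, then $0<s<n$ and
\[
1-q^s=\frac{1-y}{2}\bigl(1+O(\kappa)\bigr),\qquad
1-q^{n-s}=\frac{1-y}{1+y}\bigl(1+O(\kappa)\bigr),\qquad
R_s=1+O(\kappa).
\]
\end{lemma}

\begin{proof}
We have $q^s=(1+y)/2+O(t)$. So both $1-q^s$ and $q^s-y$ equal
\[
\frac{1-y}{2}+O(t)=\frac{1-y}{2}\bigl(1+O(\kappa)\bigr).
\]
In particular they are positive, which means that $0<s<n$. The estimates follow, using $1-q^{n-s}=(q^s-y)/q^s$.
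\end{proof}

\section{Proof of Theorem~\ref{thm:two}}

\begin{proof}
(a) Lemma~\ref{lem:lagrange} shows that $d_i>0$. Let $i<j<n$.
The sequences $(\gamma_{i,k})_{k<n}$ and $(\gamma_{j,k})_{k<n}$ are linearly independent, because $\gamma_{j,i}=0$ while $\gamma_{i,i}$ and $\gamma_{j,j}$ are nonzero.
The Cauchy--Schwarz inequality, applied to \eqref{eq:gram} as in \cite[\S4]{BS}, therefore gives
$c_{i,j}^2<d_id_j\le M_b(n)^2$.

\medskip
(b) For $1\le h<n$, put $\rho_h=S_h/S_{h-1}$. By Lemma~\ref{lem:diag},
\begin{equation}\label{eq:r}
r_h:=\frac{d_h}{d_{h-1}}=q^{2h-1}\rho_h,
\end{equation}
so we must show that $\rho_h$ is strictly decreasing in $h$.

The numbers $u_h$ with $0\le h<n/2$ are positive. For $1\le h<n/2$ we have
\[
\frac{u_h}{u_{h-1}}=q\cdot\frac{1-q^{n-2h}}{1-q^{n-2h+2}}\cdot\left(\frac{1-q^{n-h+1}}{1-q^h}\right)^2,
\]
and each factor is nonincreasing in $h$. Thus, if $h\ge1$ and $h+1<n/2$, then
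\[
\frac{S_h}{u_{h+1}}>\sum_{k=1}^h\frac{u_{h+1-k}}{u_{h+1}}\ge\sum_{k=1}^h\frac{u_{h-k}}{u_h}=\frac{S_{h-1}}{u_h}.
\]
So $\rho_h=1+u_h/S_{h-1}$ is strictly decreasing, and greater than $1$, in the range $1\le h<n/2$. This settles the case $n=\infty$.

If $n$ is finite, then $u_{n-h}=-u_h$ for $0\le h\le n$. It follows that $S_{n-1-h}=S_h$ for $0\le h<n$, and so $\rho_{n-h}=1/\rho_h$ for $1\le h<n$.
Hence $\rho_h$ is strictly decreasing in the whole range $1\le h<n$.
We also see that $\rho_h\le1$ for $h\ge n/2$, and we record for later that
\begin{equation}\label{eq:half}
r_h<1\qquad\text{for $n/2\le h<n$.}
\end{equation}

\medskip
(c) Let $i$ be a peak. Lemma~\ref{lem:ratio}~(b) gives
\begin{equation}\label{eq:peak}
i\le\psi(\theta_i)\quad\text{if $i\ge1$},\qquad\qquad
i+1\ge\psi(\theta_{i+1})\quad\text{if $i+1<n$}.
\end{equation}
By \eqref{eq:psi}, these imply $i<\xi+1$ and $i+1>\xi$, respectively. The same two inequalities hold in the excluded cases, because $0<\xi<n$.
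Hence $|i-\xi|<1$, which is (c).

Finally, if $n$ is finite and $i\ge1$ is a peak, then
\[
i\le\psi(1)<\log_b(1+b)=1+\log_b(1+1/b)\le1+n_0,
\]
so $i\le n_0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:exact}}

\begin{proof}
Fix $n$ and $1\le j<n$. The main step is to show that $r_j=d_j/d_{j-1}$ is a strictly increasing function of $q\in(0,1)$.
We do this by writing $r_j$ as a weighted average.

For $k=j-1+m$ with $m\ge0$, put
\[
f_m:=\left(\frac{\gamma_{j,k}}{\gamma_{j-1,k}}\right)^2
=\left(\frac{q^{j-1}(1-q^m)}{1-q^j}\right)^2
=\left(\frac{1+q+\cdots+q^{m-1}}{1+b+\cdots+b^{j-1}}\right)^2,
\]
where empty sums are zero. Up to a factor independent of $m$, the number $q^k\gamma_{j-1,k}^2/(q)_k$ equals
\[
w_m:=\frac{q^m(q)_{j-1+m}}{(q)_m^2}.
\]
So Lemma~\ref{lem:gram} gives
\begin{equation}\label{eq:average}
r_j=\frac{\sum_m w_mf_m}{\sum_m w_m},
\end{equation}
where the sums run over the integers $0\le m\le n-j$. There are at least two terms. For $n=\infty$ the sums converge geometrically.

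Clearly $f_m$ is strictly increasing in $m$ and nondecreasing in $q$. Also, for $m\ge1$, the ratio
\[
\frac{w_m}{w_{m-1}}=\frac{q}{1-q^m}\cdot\frac{1-q^{j-1+m}}{1-q^m}
=\frac{q}{1-q^m}\left(1+\frac{1+q+\cdots+q^{j-2}}{b+b^2+\cdots+b^m}\right)
\]
is strictly increasing in $q$.
Let $q<\tilde q<1$, and mark with a tilde the quantities evaluated at $\tilde q$.
Then $L_m=\tilde w_m/w_m$ is strictly increasing in $m$, and so
\[
\Bigl(\sum_m\tilde w_mf_m\Bigr)\Bigl(\sum_mw_m\Bigr)-\Bigl(\sum_mw_mf_m\Bigr)\Bigl(\sum_m\tilde w_m\Bigr)
=\sum_{l<m}w_lw_m(L_m-L_l)(f_m-f_l)>0.
\]
Together with $\tilde f_m\ge f_m$, this proves $\tilde r_j>r_j$.

Now suppose $1\le j<n/2$. As $q\to0$ we have $S_{j-1}\to1$ and $S_j\to1$, so $r_j\to0$ by \eqref{eq:r}.
On the other hand, $r_j\ge R_j^2$ by Lemma~\ref{lem:ratio}, and $R_j\to(n-j)/j\in(1,\infty]$ as $q\to1$.
By continuity and monotonicity, there is exactly one $b=\beta_{j,n}>1$ for which $r_j=1$.
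By \eqref{eq:r}, the equation $r_j=1$ is equivalent to \eqref{eq:threshold}.
Its solution is algebraic, since $r_j$ is a nonconstant rational function of $b$ over $\mathbb{Q}$.

In view of \eqref{eq:half}, we have shown that $r_j-1$ has the sign of $\beta_{j,n}-b$ for all $1\le j<n$ and all $b>1$.
By Theorem~\ref{thm:two}~(b) we have $r_1>r_2>\cdots$.
This shows, first, that the $\beta_{j,n}$ with $j<n/2$ are strictly decreasing.
Second, it shows that $d_i$ is a largest diagonal entry if and only if $r_i\ge1$ (or $i=0$) and $r_{i+1}\le1$ (or $i=n-1$), that is, if and only if $\beta_{i+1,n}\le b\le\beta_{i,n}$.
Theorem~\ref{thm:two}~(a) and Lemma~\ref{lem:diag} complete the proof.
\end{proof}

Taking $n=\infty$, we obtain the limit for every $b>1$.

\begin{corollary}\label{cor:limit}
For every $b>1$ there is a unique $i\ge0$ with $\beta_{i+1,\infty}\le b<\beta_{i,\infty}$, and
\[
\lim_{n\to\infty}M_b(n)=\frac{q^{i^2}}{(q)_\infty}\sum_{h=0}^i\frac{q^h}{(q)_h^2}.
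\]
\end{corollary}

\begin{proof}
A peak exists by Theorem~\ref{thm:two}~(a). Apply Theorem~\ref{thm:exact} to the smallest one.
\end{proof}

\begin{remark}
For $n=\infty$ and $j=1,2$, Eq.~\eqref{eq:threshold} becomes
\[
(b-1)^3=b\qquad\text{and}\qquad(b^3-1)(b^2-b+1)(b^2-1)^2=b^4,
\]
respectively. Approximate values of the first thresholds are as follows.
\begin{center}
\begin{tabular}{c|cccc}
$j$&1&2&3&4\\
\hline
$\beta_{j,\infty}$&2.3247&1.4608&1.2775&1.1983
\end{tabular}
\end{center}
The number $\beta_{1,\infty}$ is the constant $\alpha$ of \cite[Corollary~9]{SSZ}, and the two formulas given there are the cases $i=0,1$ of Corollary~\ref{cor:limit}.
The second one, proved there for $(1+\sqrt5)/2\le b\le\alpha$, holds exactly when $\beta_{2,\infty}\le b\le\alpha$.
\end{remark}

\section{Proof of Theorem~\ref{thm:round}}

\begin{proof}
Let $1\le j<n$ and $|j-\xi|\le2$. We claim that
\begin{equation}\label{eq:thetaest}
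\theta_j=\frac{1+y}{3+y}+O(\kappa).
\end{equation}
Since $0<\theta_j\le1$, we may assume that $\kappa$ is small.
Let $s\in\{j-1,j,j+1\}$. Lemma~\ref{lem:local} shows that $1\le s<n$ and $R_s=1+O(\kappa)$.
By symmetry and Lemma~\ref{lem:ratio}~(a),
\[
\frac{\sigma_{s,j}}{\sigma_{s-1,j}}=\frac{|c_{s,j}|}{|c_{s-1,j}|}=\frac{|c_{j,s}|}{|c_{j,s-1}|}=1+O(\kappa).
\]
The numbers $E_m$ in \eqref{eq:E} satisfy $E_m^2\ge E_{m-1}E_{m+1}$, by Newton's inequalities (and a passage to the limit if $n=\infty$).
Using \eqref{eq:E} and cross-multiplying, we deduce that
\[
\frac{\sigma_{m+1,j}}{\sigma_{m,j}}\le\frac{E_m}{E_{m-1}}\le\frac{\sigma_{m,j}}{\sigma_{m-1,j}}
\qquad\text{for $m\in\{j-1,j\}$.}
\]
So $E_m/E_{m-1}=1+O(\kappa)$ for these two values of $m$. Since $q^j=(1+y)/2+O(t)$, Eq.~\eqref{eq:E} now gives
\[
\frac{\sigma_{m,j}}{\sigma_{m,j-1}}=1+\frac{(b-1)q^j}{E_m/E_{m-1}+q^j}
=1+t\left(\frac{1+y}{3+y}+O(\kappa)\right).
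\]
Substituting this in \eqref{eq:theta} and taking logarithms proves \eqref{eq:thetaest}.

Next, we have
\[
\psi'(\theta)=\frac{b^\theta}{1+b^\theta}-\frac{yb^\theta}{1+yb^\theta},\qquad
\psi'(0)=\frac{1-y}{2(1+y)},\qquad|\psi''(\theta)|\le\frac t4.
\]
As $(1-y)\kappa=t$, Taylor's formula and \eqref{eq:thetaest} yield
\[
\psi(\theta_j)=\xi+\frac{1-y}{2(1+y)}\,\theta_j+O(t)=\eta+O(t).
\]
A peak $i$ satisfies $|i-\xi|<1$, so we may use this estimate in \eqref{eq:peak}.
We get $i\le\eta+Ct$ if $i\ge1$, and $i+1\ge\eta-Ct$ if $i+1<n$.
In the excluded cases these inequalities hold because $0<\eta<n/2+1/6$.
\end{proof}

\section{Proof of Theorem~\ref{thm:size}}

\begin{proof}
We may assume that $n$ is finite, since the case $n=\infty$ follows on taking limits.
Expanding the logarithms in powers of $q^v$ gives
\begin{equation}\label{eq:Phi}
\int_0^n\log\frac{(1+q^v)^2}{1-q^v}\,dv
=\frac1t\sum_{k\ge1}\frac{(1-2(-1)^k)(1-y^k)}{k^2}=\frac{\Phi(y)}{t}.
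\end{equation}
Put
\[
B:=\frac{4}{(3+y)\sqrt{1-y}}\left(\frac{t}{2\pi}\right)^{3/2}.
\]
By \eqref{eq:kappa}, it is enough to prove that
\begin{equation}\label{eq:goal}
\log M_b(n)=\log B+\frac{\Phi(y)}{t}+O(\kappa).
\end{equation}

Fix a sufficiently small absolute constant $\kappa_0>0$, and suppose first that $\kappa\le\kappa_0$.
Let $i$ be a peak, so that $|i-\xi|<1$. By Lemma~\ref{lem:local}, we have $0<i<n$ and
\[
\frac1i\le\frac{t}{1-q^i}=O(\kappa),\qquad\frac1{n-i}\le\frac{t}{1-q^{n-i}}=O(\kappa).
\]
Hence Lemma~\ref{lem:stirling} applies to $(q)_n$, $(q)_i$, and $(q)_{n-i}$ with error $O(\kappa)$. Inserting it in Lemma~\ref{lem:product}, we obtain
\begin{equation}\label{eq:logM}
\log M_b(n)=\log\left(\Bigl(\frac{t}{2\pi}\Bigr)^{3/2}\frac{\sqrt{1-y}\,(1-q^{n-i})}{(1-q^i)(2-q^i-q^{n-i})}\right)+F_n(i)+O(\kappa),
\end{equation}
where
\[
F_n(s):=-ts^2+G(n)-2G(s)-2G(n-s).
\]
Lemma~\ref{lem:local} also gives
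\[
\frac{1-q^{n-i}}{1-q^i}=\frac{2}{1+y}\bigl(1+O(\kappa)\bigr),\qquad
2-q^i-q^{n-i}=\frac{(1-y)(3+y)}{2(1+y)}\bigl(1+O(\kappa)\bigr),
\]
so the first term on the right of \eqref{eq:logM} is $\log B+O(\kappa)$.
Moreover, $F_n'(s)=2\log R_s$, which is $O(\kappa)$ between $i$ and $\xi$. Thus $F_n(i)=F_n(\xi)+O(\kappa)$.

To evaluate $F_n(\xi)$, keep $b$ fixed and regard $n$ as a positive real variable, on which $y$ and $\xi$ depend.
We have $R_\xi=1$, so $F_n'(\xi)=0$, and the chain rule gives
\[
\frac{d}{dn}F_n(\xi)=\log(1-y)-2\log(1-q^{n-\xi})=\log\frac{(1+y)^2}{1-y}.
\]
Also $F_n(\xi)\to0$ as $n\to0^+$, because $0<\xi<n$.
By \eqref{eq:Phi} we conclude that $F_n(\xi)=\Phi(y)/t$. This proves \eqref{eq:goal} when $\kappa\le\kappa_0$.

Now suppose that $\kappa>\kappa_0$.
If $t>\kappa_0/2$, then $1\le d_0\le M_b(n)=O(1)$ by \eqref{eq:crude}, while $\log B+\Phi(y)/t=\frac32\log t+O(1)$. Both $\log M_b(n)$ and this last quantity are $O(t)$, so \eqref{eq:goal} holds.
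If $t\le\kappa_0/2$, then $n<2/\kappa_0$ by \eqref{eq:kappa}.
In this range $\sigma_{i,j}\asymp1$ and $p_j\asymp t^{1-n}$, so $M_b(n)\asymp t^{1-n}$.
Also $B\asymp t$, and $\Phi(y)/t=-n\log t+O(1)$ by \eqref{eq:Phi}.
So \eqref{eq:goal} holds with error $O(1)$, which is $O(\kappa)$.
\end{proof}

We can now say how quickly $M_b(n)$ approaches its limit. For fixed $b$ the convergence is geometric. For $b$ near $1$, however, $M_b(n)$ is a negligible fraction of its limit until $n$ reaches about $t^{-1}\log(3/t)$.

\begin{corollary}\label{cor:rate}
\leavevmode
\begin{enumerate}[(a)]
\item Fix $b>1$, and let $i$ be as in Corollary~\ref{cor:limit}. Then $i$ is the only peak for all sufficiently large finite $n$, and
\[
M_b(\infty)-M_b(n)\sim\frac{q^{i(i-1)}}{(1-q)\,(q)_i^2\,(q)_\infty}\;q^n\qquad\text{as $n\to\infty$.}
\]
\item If $b\to1^+$ and $n$ varies so that $nt-\log(3/t)$ tends to a real number $s$, then
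\[
\frac{M_b(n)}{M_b(\infty)}\to\exp(-e^{-s}).
\]
\end{enumerate}
\end{corollary}

\begin{proof}
(a) In \eqref{eq:average}, neither $w_m$ nor $f_m$ depends on $n$, and $f_m$ is strictly increasing in $m$. So $r_j$ increases strictly with $n$ to its value at $n=\infty$.
At $n=\infty$ we have $r_{i+1}\le1$, and $r_i>1$ if $i\ge1$.
Hence for large finite $n$ we have $r_{i+1}<1$, and $r_i>1$ if $i\ge1$. Thus $i$ is the only peak, and Lemma~\ref{lem:gram} gives
\[
M_b(\infty)-M_b(n)=\sum_{k\ge n}\frac{q^k\gamma_{i,k}^2}{(q)_k}.
\]
It remains to note that $\gamma_{i,k}\to q^{i(i-1)/2}/(q)_i$ as $k\to\infty$.

(b) Here $n\to\infty$ and $3y/t\to e^{-s}$. Since $\Phi(y)-\Phi(0)=-3y+O(y^2)$, the claim follows from Theorem~\ref{thm:size}.
\end{proof}

\section{Final remarks}

The existence of the limit does not require $b$ to be real.
The proof of \eqref{eq:gram} for finite $n$ works for every complex $b$ with $|b|>1$, and the numbers $\gamma_{i,k}$ and $1/(q)_k$ are then bounded in terms of $b$ alone.
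So $|M_b(n+1)-M_b(n)|\le C_b|b|^{-n}$ for some constant $C_b$, and $M_b(n)$ converges.
Our results on the position of the maximum rely on positivity, and we have proved them only for real $b>1$.

We end with a question about the thresholds $\beta_j=\beta_{j,\infty}$.
By Lemma~\ref{lem:ratio}~(b) we have $\beta_j^{\,j}=1+\beta_j^{\vartheta_j}$, where $\vartheta_j$ is the value of $\theta_j$ at $b=\beta_j$ and $n=\infty$.
Eqs.~\eqref{eq:psi} and \eqref{eq:thetaest} show that $\vartheta_j\to1/3$ as $j\to\infty$.
Curiously, $\vartheta_1$ equals $1/3$ exactly, while $\vartheta_2$, $\vartheta_3$, and $\vartheta_4$ are approximately $0.3314$, $0.3329$, and $0.3331$.

\begin{question}
Is $\vartheta_j<1/3$ for all $j\ge2$?
\end{question}

\end{document}
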